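\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Poincar\'e inequalities of prescribed orders]{Poincar\'e inequalities of prescribed orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $1\le q<\infty$. We ask which sets can occur as the set of orders $k$ for which a probability measure on $\R^n$ with a smooth positive density satisfies the $q$-Poincar\'e inequality of order $k$. For $n\ge3$ they are exactly the sets of positive integers closed under addition. For instance, the inequality can hold in all even orders and fail in all odd ones. For $n=1$ only the half-lines and the empty set occur. The case $n=2$ is left open.
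\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Poincar\'e inequality of order $k$ bounds the $L_q$ distance from a function to the polynomials of degree less than $k$ by the $L_q$ norm of its $k$-th gradient. For the classical theory see \cite{M}, and for probability measures and $k=1$ see \cite{BGL}. Higher order bounds for probability measures go back to \cite{R} and \cite{A}, and they are usually obtained by iterating a bound of first order. A sharp form of this iteration, starting from an isoperimetric inequality, was developed in \cite{CPS}. In \cite{WZ} it appears under the name of \emph{downhill induction}, and shows that the $q$-Poincar\'e inequality of order one implies those of all orders. The same argument shows that orders $k$ and $l$ together imply order $k+l$.

Less is known when the first order inequality fails. For irregular domains, several properties of first order Sobolev spaces do not extend to higher orders, see \cite{MN} and \cite{MP}, and the inequality of order $k$ is equivalent to an embedding \cite{NP}. On the line each order can be tested by the criteria of \cite{MS} and \cite{S} for Riemann--Liouville operators.

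In this paper we ask whether there are any implications between different orders other than those given by downhill induction. We have not found this question in the literature. One would expect that at least order $k$ implies order $k+1$. We first check that this is so for positive continuous densities on the line, and for compactly supported measures in any dimension.

Our main result, Theorem \ref{Thm.Main}, says that in dimension $n\ge3$ downhill induction is the only implication. Given $1\le q<\infty$ and any set $S$ of positive integers closed under addition, there is a smooth positive probability density on $\R^n$ which satisfies the $q$-Poincar\'e inequality of order $k$ precisely when $k\in S$. Thus orders $2$ and $4$ do not imply order $3$, and no order $k\ge2$ implies all sufficiently high orders. We know of no earlier example in which the inequality holds in one order and fails in a higher one.

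For the proof we first reduce the problem to pointwise bounds on finitely many segments. This reduction also gives the full list of possibilities on the line. Next we prove a rigidity property of systems of polynomials in two variables. We use it to build weighted graphs on which the derivatives of a given function are small in prescribed orders while the function itself is large. Finally we embed these graphs in $\R^3$. Only this last step needs $n\ge 3$.

\section{Downhill and Uphill Induction}

Throughout, $q\in[1,\infty)$ is fixed and $\N=\{1,2,\dots\}$. We write $\cP_m$ for the polynomials of degree at most $m$, $B_R$ for the open ball of radius $R$ about the origin, and $B=B_1$. We put
\[
|\nabla^kf|=\max_{|\alpha|=k}|\nabla^\alpha f|,\qquad \|f\|_\mu=(\mu|f|^q)^{1/q}.
\]
Another choice of norm for $\nabla^kf$ would only change constants. We also fix $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$.

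\begin{definition}
For a probability measure $\mu$ on $\R^n$, let $\cS_q(\mu)$ be the set of $k\in\N$ for which there is $c_k\in(0,\infty)$ such that
\begin{equation}\tag{$PI_{k,q}$}\label{PI}
\inf_{P\in\cP_{k-1}}\|f-P\|_\mu\le c_k\|\nabla^kf\|_\mu\qquad\text{for all }f\in C^\infty(\R^n).
\end{equation}
\end{definition}

Let $\cN_k$ be the space of smooth $f$ with $\int_B\nabla^\alpha f\,dx=0$ for all $|\alpha|<k$. Every smooth function is uniquely the sum of an element of $\cN_k$ and an element of $\cP_{k-1}$. If $d\mu=e^{-U}dx$ with $U$ continuous, the Poincar\'e inequality in the ball gives
\begin{equation}\label{e.ball}
\|f\|_{W_{k-1,q}(B)}\le C\|\nabla^kf\|_\mu,\qquad f\in\cN_k,
\end{equation}
where the norm on the left is the unweighted Sobolev norm. The following lemma is a simple weighted analogue of the result of \cite{NP}.

\begin{lemma}\label{Lem.Anchor}
Let $d\mu=e^{-U}dx$ be a probability measure with $U$ continuous. Then $k\in\cS_q(\mu)$ if and only if, with some constant $C$,
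\[
\|f\|_\mu\le C\|\nabla^kf\|_\mu\qquad\text{for all }f\in\cN_k.
\]
In this case $\cP_k\subset L_q(\mu)$.
\end{lemma}

\begin{proof}
Sufficiency is clear. Conversely, \eqref{PI} applied to $x_i^k$ gives $P_i\in\cP_{k-1}$ with $\sum_i|x_i^k-P_i|\in L_q(\mu)$. This sum is at least $c|x|^k$ for large $|x|$, so $\cP_k\subset L_q(\mu)$. For $f\in\cN_k$ and $P\in\cP_{k-1}$, equivalence of norms on $\cP_{k-1}$ and \eqref{e.ball} give
\[
\|P\|_\mu\le C\|P\|_{L_q(B)}\le C'\big(\|f-P\|_\mu+\|\nabla^kf\|_\mu\big).
\]
Hence $\|f\|_\mu\le (C'+1)(\|f-P\|_\mu+\|\nabla^kf\|_\mu)$, and we take the infimum over $P$.
\end{proof}

Part (i) of the next theorem is the downhill induction of \cite{WZ}. Parts (ii) and (iii) are elementary, and show what a counterexample has to avoid.

\begin{theorem}\label{Thm.Up}
Let $\mu$ be a probability measure on $\R^n$.
\begin{itemize}
\item[(i)] If $d\mu=e^{-U}dx$ with $U$ continuous, then $\cS_q(\mu)$ is closed under addition.
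\item[(ii)] If moreover $n=1$, then $k\in\cS_q(\mu)$ implies $k+1\in\cS_q(\mu)$.
\item[(iii)] If $n$ is arbitrary and $\mu$ is supported in $B_R$, then $k\in\cS_q(\mu)$ implies $k+1\in\cS_q(\mu)$, and one can take $c_{k+1}=2nRc_k/k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $f\in\cN_{k+l}$, then $f\in\cN_k$ and $\nabla^\alpha f\in\cN_l$ for $|\alpha|=k$. Apply Lemma \ref{Lem.Anchor} twice.

(ii) Let
\[
I^kg(x)=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}\,g(y)\,dy.
\]
For $g\in C_0^\infty$, the component of $I^kg$ in $\cP_{k-1}$ has coefficients bounded by $C\|g\|_{L_q(B)}$. So Lemma \ref{Lem.Anchor} gives $\|I^kg\|_\mu\le C\|g\|_\mu$. By density and Fatou's lemma $I^k$ is bounded on $L_q(\mu)$, and hence so is $I^{2k}=I^kI^k$. Since $s^k\le s^{k-1}+s^{2k-1}$ for $s\geq0$, we have
\[
|I^{k+1}g|\le C\big(\big|I^k|g|\big|+\big|I^{2k}|g|\big|\big).
\]
Thus $I^{k+1}$ is bounded, and Taylor's formula gives the claim.

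(iii) Put $g=x\cdot\nabla f-kf$. For $|\alpha|=k$ we have
\begin{equation}\label{e.Euler}
\nabla^\alpha g=x\cdot\nabla\nabla^\alpha f .
\end{equation}
Hence $g$ lies within $nRc_k\|\nabla^{k+1}f\|_\mu$ of $\cP_{k-1}$. Applying \eqref{PI} to $\partial_if$, we see that each $x_i\partial_if$ lies within $Rc_k\|\nabla^{k+1}f\|_\mu$ of $\cP_k$. It remains to write $kf=\sum_ix_i\partial_if-g$.
\end{proof}

Our main result is the converse of (i).

\begin{theorem}\label{Thm.Main}
Let $n\ge3$, $q\in[1,\infty)$ and $S\subset\N$. There is a probability measure $d\mu=e^{-U}dx$ with $U\in C^\infty(\R^n)$ and $\cS_q(\mu)=S$ if and only if $S+S\subset S$.
\end{theorem}

Two cases are immediate in every dimension. The Gaussian measure gives $S=\N$. The density $c(1+|x|^2)^{-(n+1)/2}$ has no first moment, so by Lemma \ref{Lem.Anchor} it gives $S=\emptyset$. The other cases occupy the rest of the paper.

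\section{From Pointwise Bounds to Probability Measures}

Consider a finite family of closed segments $e\subset\R^n$ with weights $\Phi_e>0$, and put
\[
\|u\|_\Phi=\max_e\,\sup_{x\in e}\frac{|u(x)|}{\Phi_e}.
\]
We call $G\in C^\infty(\R^n)$ \emph{$k$-flat} if $\nabla^\alpha G(0)=0$ for $|\alpha|<k$. Let $K\subset\N$ be finite and nonempty, and let $j\in\N$.

\medskip
\noindent\textbf{Condition $(H_{K,j})$.} \emph{There is a constant $C$ with the following property. For all $A,R>0$ there are a weighted family of segments and a function $f\in C_0^\infty(\R^n)$ vanishing on $B_R$ such that}
\begin{gather}
\|G\|_\Phi\le C\|\nabla^kG\|_\Phi\qquad\text{for all $k\in K$ and all $k$-flat }G,\label{e.H1}\\
\|\nabla^jf\|_\Phi\le1,\qquad\|f\|_\Phi\ge A.\label{e.H2}
\end{gather}

\begin{proposition}\label{Prop.Measure}
Suppose $(H_{K,j})$ holds in $\R^n$ for every $j$ in a nonempty set $J\subset\N$. Then there is a probability measure $d\mu=e^{-U}dx$ with $U\in C^\infty(\R^n)$ such that $K\subset\cS_q(\mu)$ and $J\cap\cS_q(\mu)=\emptyset$.
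\end{proposition}

\begin{proof}
\emph{Step 1: a measure on the segments.} Fix $j\in J$. Contract the segments by a factor $\lambda<1$, keep the weights, and replace $f$ by $\lambda^jf(\cdot/\lambda)$. This replaces $(C,A,R)$ by $(\lambda C,\lambda^jA,\lambda R)$. Since $A$ and $R$ are arbitrary, we may assume that $2|K|C^q\le1$.

We use the separation argument of Pietsch's domination theorem \cite{P}. On the disjoint union of the segments consider pairs of finite sums
\[
a=\Phi^{-q}\sum_i|G_i|^q,\qquad b=\Phi^{-q}\sum_i|\nabla^{k_i}G_i|^q,
\]
where $k_i\in K$ and $G_i$ is $k_i$-flat. For each $k\in K$ apply \eqref{e.H1} to $\sum_{i:k_i=k}y_iG_i$, with $y$ in the unit ball of the dual of $\ell_q$. Taking the supremum over $y$ and summing over $k$, we get
\[
\max a\le|K|C^q\max b\le\tfrac12\max b.
\]
Let $x_*$ be a point of the disjoint union at which $|f|/\Phi\ge A$. The functions $b-a-a(x_*)$ form a convex cone, and none of them is strictly negative. By the Hahn--Banach and Riesz theorems there is a probability measure $\sigma$ for which they all have nonnegative integral. Let $\nu$ be the image in $\R^n$ of $\Phi^{-q}(\sigma+\delta_{x_*})$. Then
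\begin{equation}\label{e.nu}
\|G\|_\nu\le\|\nabla^kG\|_\nu\qquad\text{for all $k\in K$ and all $k$-flat }G,
\end{equation}
while $\|f\|_\nu\ge A$ and $\|\nabla^jf\|_\nu\le2$.

\emph{Step 2: smoothing.} Let $\nu$ be any finite compactly supported measure satisfying \eqref{e.nu}. Subtracting a Taylor polynomial, we obtain for all smooth $G$ and $k\in K$
\[
\|G\|_\nu\le\|\nabla^kG\|_\nu+M_\nu\max_{|\alpha|<k}|\nabla^\alpha G(0)|.
\]
Apply this to $G(\cdot+y)$, raise to the power $q$, and integrate in $y$ against a probability density $\varphi\in C_0^\infty(B)$. The measure $\mu'=\nu*\varphi$ then satisfies, with some $M<\infty$,
\begin{equation}\label{e.cone}
\mu'|G|^q\le2^q\mu'|\nabla^kG|^q+M\|G\|_{W_{k-1,q}(B)}^q,\qquad k\in K,\ G\in C^\infty.
\end{equation}
This property is preserved by positive linear combinations of measures.

For a unit vector $u$ and $L>0$, the image of $e^{-qns}ds$ on $[0,L]$ under $s\mapsto su$ also satisfies \eqref{e.nu}. Indeed $|\partial_u^kG|\le n^k|\nabla^kG|$, and $e^{-ns}I^ke^{ns}$ is convolution with a positive kernel of integral $n^{-k}$. Smoothing and adding finitely many such measures, we obtain smooth compactly supported densities which satisfy \eqref{e.cone} and are positive on any given ball.

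\emph{Step 3: summation.} Let $(j_m)$ be a sequence in $J$ taking each value infinitely often. We choose inductively measures $\mu_m$ with densities in $C_0^\infty$, and functions $f_m\in C_0^\infty$, such that:
\begin{itemize}
\item $\mu_m$ satisfies \eqref{e.cone} with a constant $M_m$ and has positive density on $B_m$;
\item $f_m$ vanishes on an open ball containing $B$ and the supports of $\mu_1,\dots,\mu_{m-1}$;
\item $\mu_m|f_m|^q\ge m$ and $\mu_m|\nabla^{j_m}f_m|^q\le1$.
\end{itemize}
To do so, take $\nu$ and $f$ from Step 1 with $A$ and $R$ large, and put $f_m=f/3$. Convolve $\nu$ with a sufficiently concentrated $\varphi$, and add a small multiple of a density from Step 2 which is positive on $B_m$.

Choose $\eps_m>0$ successively so small that $\eps_mM_m$, the mass of $\eps_m\mu_m$ and the $C^m$ norm of its density are at most $2^{-m}$, and that
\[
\eps_m\,\mu_m|\nabla^{j_l}f_l|^q\le2^{-m}\eps_l\qquad\text{for }l<m.
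\]
Then $\mu=\sum_m\eps_m\mu_m$ is finite, has a smooth positive density, and satisfies \eqref{e.cone}. Normalising it does not affect \eqref{PI}. By \eqref{e.ball} and Lemma \ref{Lem.Anchor} we have $K\subset\cS_q(\mu)$. On the other hand $f_l\in\cN_{j_l}$ and
\[
\mu|f_l|^q\ge l\eps_l,\qquad\mu|\nabla^{j_l}f_l|^q\le2\eps_l.
\]
By Lemma \ref{Lem.Anchor}, no $j\in J$ belongs to $\cS_q(\mu)$.
\end{proof}

\noindent\textbf{The case of the line.} Here a weighted version of the familiar rooms and passages example, see \cite{M}, is enough.

\begin{theorem}\label{Thm.Line}
For $n=1$ and $q\in[1,\infty)$, the sets $\cS_q(\mu)$ of probability measures with smooth positive density are exactly $\emptyset$ and the sets $\{m,m+1,\dots\}$, $m\in\N$.
\end{theorem}

\begin{proof}
By Theorem \ref{Thm.Up}(ii) and Proposition \ref{Prop.Measure} it suffices to verify $(H_{\{m\},m-1})$ for $m\ge2$. Let $R$ be an integer and $\delta\le\frac12$. Give $[i,i+1]$ the weight $\gamma2^i$ for $0\le i<R$, give $[R,R+\delta]$ the weight $\delta^{-m}$, and give $[R+\delta,R+2\delta]$ the weight $1$. If $G$ is $m$-flat and $|G^{(m)}|\le\Phi$, then
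\[
|G(x)|\le\int_0^x(x-y)^{m-1}\Phi(y)\,dy.
\]
This is at most $C_m\gamma2^i$ on $[i,i+1]$. If $\gamma$ is small in terms of $R$, it is at most $2^{m-1}+2$ on the last two segments. So \eqref{e.H1} holds. For \eqref{e.H2} take $f=c\,\delta^{-1}\chi((x-R)/\delta)$ with $c=1/\sup|\chi^{(m-1)}|$, cut off to the right of $R+2\delta$, and let $\delta\to0$.
\end{proof}

\section{Rigidity of Linkages}

In this section and the next, all polynomials are in two variables, and $K$ is a finite set with $k_-=\min K\ge2$ and $k_+=\max K$. For a polynomial $Q$ and $p\in\R^2$ put
\[
\|Q\|_p=\max_\alpha|\nabla^\alpha Q(p)|.
\]
Let $\cH_m(p)$ be the space of polynomials homogeneous of degree $m$ in $x-p$. Let $\cH_m=\cH_m(0)$, with $\cH_m=\{0\}$ for $m<0$. For $\rho\in\cH_m$ we write $|\rho|$ for the sum of the moduli of its coefficients and $\rho(\nabla)$ for the corresponding differential operator. For each $h\ne0$ fix a unit vector $\omega_h\perp h$.

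The proof of the first lemma uses the difference argument known from the Darmois--Skitovich theorem, see \cite{GO}.

\begin{lemma}\label{Lem.Pencil}
Let $m\ge0$, $r\ge1$ and $h_0,b>0$. Consider maps $\R^2\ni p\mapsto\rho_p\in\cH_m$ with $|\rho_p|\le b$, and put
\[
\Delta_{p,h}\rho=\sum_{i=0}^r(-1)^i\binom ri\rho_{p+ih}(\omega_h),\qquad p\in\R^2,\quad 0<|h|\le h_0.
\]
\begin{itemize}
\item[(a)] If $\Delta_{p,h}\rho=0$ for all $(p,h)$, then $\rho_p$ does not depend on $p$.
\item[(b)] Given a finite set $Z\subset\R^2$ and $\theta>0$, there are a finite set $\Pi$ of pairs $(p,h)$ and a number $\eta>0$ with the following property. If $|\Delta_{p,h}\rho|\le\eta$ on $\Pi$, then $|\rho_z-\rho_{z'}|<\theta$ for all $z,z'\in Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A bounded sequence indexed by $\mathbb Z$ whose differences of some order vanish is constant. Hence, for each unit vector $\omega$, the function $p\mapsto\rho_p(\omega)$ is invariant under translations orthogonal to $\omega$.

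Given a unit vector $\omega_0$, write $\rho_p(\omega_0)=g(p\cdot\omega_0)$. Choose unit vectors $\omega_1,\dots,\omega_{m+1}$ so that no two of $\omega_0,\dots,\omega_{m+1}$ are parallel. An element of $\cH_m$ is determined by its values at $\omega_1,\dots,\omega_{m+1}$, so
\[
g(p\cdot\omega_0)=\sum_{i=1}^{m+1}\lambda_i\,\rho_p(\omega_i)
\]
with $\lambda_i$ independent of $p$. For $s\in\R$ choose $h_i\perp\omega_i$ with $h_i\cdot\omega_0=s$. Successive differences in $p$ with steps $h_1,\dots,h_{m+1}$ annihilate the right hand side. So the $(m+1)$-th difference of $g$ with step $s$ vanishes. As $g$ is bounded and $s$ is arbitrary, $g$ is constant.

(b) The maps under consideration form a compact space in the product topology. The conditions $|\Delta_{p,h}\rho|\le\eta$, for all $p,h$ and $\eta>0$, define closed sets. By (a), their intersection lies in the open set described by the conclusion. Hence so does a finite intersection.
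\end{proof}

The following notion is modelled on the compatibility conditions for splines and on their analogy with the rigidity of frameworks, see \cite{W}. Fix $t\in\N$.

\begin{definition}
A \emph{link} is a triple $(F,F',a)$ with $F,F'\in\cP_{t-1}$, $a\in\R^2$ and $0\neq F'-F\in\cH_{t-1}(a)$. A \emph{linkage} is a set $V\subset\cP_{t-1}$ containing $0$, together with a set of links between its elements which makes it a connected graph. A \emph{$k$-motion} of a linkage is a map $\Gamma:V\to\cP_{k-1}$ with $\Gamma(0)=0$ such that, for each of its links,
\begin{equation}\label{e.motion}
\Gamma(F')-\Gamma(F)\in\cH_{k-1}(a),\qquad\|\Gamma(F')-\Gamma(F)\|_a\le\|F'-F\|_a.
\end{equation}
\end{definition}

Every operator $\rho(\nabla)$ with $\rho\in\cH_{t-k}$ and $|\rho|\le1$ is a $k$-motion. The next lemma is an approximate converse.

\begin{lemma}\label{Lem.Linkage}
There is $b_0=b_0(t,K)$ with the following property. For every finite $V_0\subset\cP_{t-1}$ and $\eta>0$ there is a finite linkage with $V\supset V_0$ such that, for each $k\in K$ and each $k$-motion $\Gamma$, some $\rho\in\cH_{t-k}$ with $|\rho|\le b_0$ satisfies
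\begin{equation}\label{e.linkage}
\|\Gamma(F)-\rho(\nabla)F\|_0<\eta\qquad\text{for all }F\in V_0.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one $k$, since we can take the union of the linkages. First let $\Gamma$ be a $k$-motion of the infinite linkage consisting of $\cP_{t-1}$ and all links. We show that $\Gamma=\rho(\nabla)$.

Let $\ell$ be a nonconstant affine function and $c\in\R$. The increment
\[
\Gamma(F+c\,\ell^{t-1})-\Gamma(F)
\]
belongs to $\cH_{k-1}(a)$ for every $a$ on the line $\ell=0$, so it is a multiple of $\ell^{k-1}$. If $\ell'$ is nonconstant and not proportional to $\ell$, then $\ell^{k-1}$ and $\ell'^{\,k-1}$ are linearly independent, because $k\ge2$. Comparing the two ways of passing from $F$ to $F+c\,\ell^{t-1}+c'\ell'^{\,t-1}$, we see that the increment does not change when $c'\ell'^{\,t-1}$ is added to $F$. These powers span $\cP_{t-1}$, so the increment is independent of $F$. Hence $\Gamma$ is additive. By \eqref{e.motion} the additive map $c\mapsto\Gamma(c\,\ell^{t-1})$ is locally bounded, so $\Gamma$ is linear.

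For $\ell(x)=\omega\cdot(x-p)$, $\omega\ne0$, write $\Gamma(\ell^{t-1})=\tau_p(\omega)\ell^{k-1}$. By linearity the left hand side is a homogeneous polynomial of degree $t-1$ in $\omega=(\omega^{(1)},\omega^{(2)})$. Comparing coefficients, so are both functions
\[
A_i(\omega)=\tau_p(\omega)\,(\omega^{(i)})^{k-1},\qquad i=1,2.
\]
Since $A_1\,(\omega^{(2)})^{k-1}=A_2\,(\omega^{(1)})^{k-1}$, it follows that $\tau_p\in\cH_{t-k}$. In particular $\tau_p=0$ if $t<k$. By \eqref{e.motion}, $|\tau_p|$ is bounded in terms of $t$ and $k$. Also $\tau_{p+h}(\omega_h)=\tau_p(\omega_h)$, since both come from the same $\ell$. By Lemma \ref{Lem.Pencil}(a) with $r=1$, the polynomial $\tau_p=\tau$ is independent of $p$. Put $\rho=\frac{(k-1)!}{(t-1)!}\tau$. Then $\Gamma=\rho(\nabla)$ on all powers $\ell^{t-1}$, hence on $\cP_{t-1}$, and $|\rho|\le b_0(t,K)$.

We pass to a finite linkage by compactness. For each $F\in\cP_{t-1}$ fix a finite chain of links from $0$ to $F$. Every motion of a linkage containing this chain satisfies $\|\Gamma(F)\|_0\le D_F$, with $D_F$ depending only on the chain, and $D_0=0$. In the compact product of these balls, each link defines a closed set by \eqref{e.motion}. We have shown that the intersection of all these sets lies in the open set of maps satisfying \eqref{e.linkage} for some $|\rho|\le b_0$. So finitely many links suffice. The required linkage consists of these links and of the chains leading to their ends and to the elements of $V_0$.
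\end{proof}

\section{Networks}

A \emph{network} is a finite metric graph $X$ with the following data.
\begin{itemize}
\item A continuous map $\pi:X\to\R^2$ which sends each edge isometrically onto a nondegenerate segment. It need not be injective.
\item A weight $\Phi_e>0$ for each edge $e$.
\item A function $f_e\in C^\infty(\R^2)$ for each edge $e$. For each vertex $v$, the functions of the edges at $v$ must have a common germ at $\pi(v)$, denoted by $f_v$.
\end{itemize}
Inequalities on a network are read edge by edge. Thus $|\nabla^if|\le\Phi$ means that $|\nabla^if_e|\le\Phi_e$ on $\pi(e)$ for every $e$. Networks can be glued at vertices which lie over the same point and have the same germ.

A \emph{$k$-field} is a map $P:X\to\cP_{k-1}$, Lipschitz on each closed edge, whose derivative along the edges satisfies almost everywhere
\[
\dot P(\xi)\in\cH_{k-1}(\pi\xi),\qquad\|\dot P(\xi)\|_{\pi\xi}\le\Phi .
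\]
Its \emph{value} is $\bar P(\xi)=P(\xi)(\pi\xi)$. The model is the Taylor polynomial of degree $k-1$ at $\pi\xi$ of a function $G$ with $|\nabla^kG|\le\Phi/2$.

A network is \emph{rooted} if it is connected and has a marked vertex $o$ with $\pi(o)=0$ and $f_o=0$. Fields are then required to vanish at $o$. A rooted network is \emph{$C$-stiff} if $|\bar P|\le C\Phi$ for all $k\in K$ and all $k$-fields $P$.

Consider a path in $X$ whose image $x(s)$ runs along a straight line with unit velocity $u$ and unit normal $\omega$. For $0\le m<k$ put $\phi_m(s)=(\partial_\omega^mP(s))(x(s))$. The derivatives of $\dot P(s)$ of order less than $k-1$ vanish at $x(s)$. Therefore $\phi_m^{(i)}(s)=(\partial_u^i\partial_\omega^mP(s))(x(s))$ for $i<k-m$, and
\begin{equation}\label{e.ode}
|\phi_m^{(k-m)}|=|\partial_u^{k-m-1}\partial_\omega^m\dot P|\le2^k\Phi\qquad\text{a.e.}
\end{equation}
A \emph{tether} is such a path starting at the root, with $f=0$, whose edges have lengths at most $1$ and weights $\gamma,2\gamma,4\gamma,\dots$ for some $\gamma>0$. By \eqref{e.ode} with $m=0$ and Taylor's formula,
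\begin{equation}\label{e.tether}
|\bar P|\le C_K\Phi\qquad\text{on any tether},
\end{equation}
where $C_K$ denotes a constant depending only on $K$.

\medskip
\noindent\textbf{Junctions.} We realise a linkage as a network of small diameter. Given a point $p$, a scale $\eps$ and an amplitude $\Lambda$, write
\[
F^\eps(x)=\Lambda\eps^{t-1}F\Big(\frac{x-p}{\eps}\Big),\qquad F\in\cP_{t-1}.
\]

\begin{lemma}\label{Lem.Junction}
There is $b=b(t,K)$ with the following property. Let $p\in\R^2$, $g\in C^\infty(\R^2)$, $\eta,D>0$, and let $V_0\subset\cP_{t-1}$ be finite. For all sufficiently small $\eps$ and all $\Lambda\ge1$ there is a connected network with distinct vertices $v_F$ over $p$, $F\in V_0\cup\{0\}$, with germs $g+F^\eps$, such that:
\begin{itemize}
\item[(a)] $|\nabla^if|\le\Phi$ for $0\le i\le t$;
\item[(b)] for each $k\in K$ and each $k$-field $P$ there is $\rho\in\cH_{t-k}$ with $|\rho|\le b$ such that, for $F\in V_0$ and $|\alpha|<k$,
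\[
\big|\nabla^\alpha\big(P(v_F)-P(v_0)-\rho(\nabla)F^\eps\big)(p)\big|\le\eta\Lambda\eps^{k-1-|\alpha|};
\]
\item[(c)] if in addition $\|P(v_0)\|_p\le D$, then $|\bar P|\le\Phi$.
\end{itemize}
The smallness of $\eps$ does not depend on $\Lambda$.
\end{lemma}

We call this network a \emph{junction}.

\begin{proof}
There is $c=c(t)\geq1$ such that, for $H\in\cH_{t-1}(p')$, $0<\delta\le1$ and $0\le i\le t$,
\begin{equation}\label{e.joint}
\Big|\nabla^i\Big(\chi\Big(\frac{x_1-p'_1}{\delta}\Big)H\Big)\Big|\le\frac{c\,\|H\|_{p'}}{\delta}\qquad\text{when }|x-p'|\le\delta.
\end{equation}
Take the linkage of Lemma \ref{Lem.Linkage} with tolerance $\eta/c$, and put $b=cb_0$. Introduce a vertex $v_F$ over $p$ for each $F\in V$.

For each link $(F,F',a)$ put $p'=p+\eps a$ and $H=F'^{\,\eps}-F^\eps$. Then $H\in\cH_{t-1}(p')$ and $\|H\|_{p'}=\Lambda\|F'-F\|_a$. Join $v_F$ to $v_{F'}$ by a path of three edges lying over
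\[
p\ \longrightarrow\ p'\ \longrightarrow\ p'+(\eps^2,0)\ \longrightarrow\ p,
\]
omitting the first if $a=0$. Their functions are, respectively,
\[
g+F^\eps,\qquad g+F^\eps+\chi\Big(\frac{x_1-p_1'}{\eps^2}\Big)H,\qquad g+F'^{\,\eps},
\]
and their weights are $M\Lambda$, $M\Lambda+c\|H\|_{p'}\eps^{-2}$ and $M\Lambda$. We choose $M\ge2D+1$, independent of $\eps\le1$ and $\Lambda\ge1$, so that $|\nabla^i(g+F^\eps)|\le M\Lambda$ on all these segments for $F\in V$ and $i\le t$. Together with \eqref{e.joint} this gives (a).

For a $k$-field $P$ define
\[
\Gamma_\xi(y)=\Lambda^{-1}\eps^{1-k}\big(P(\xi)-P(v_0)\big)(p+\eps y),\qquad y_\xi=\frac{\pi\xi-p}{\eps}.
\]
Then $\dot\Gamma_\xi\in\cH_{k-1}(y_\xi)$ and $\|\dot\Gamma_\xi\|_{y_\xi}\le\Phi/\Lambda$. The points $y_\xi$ stay bounded and each path has length $O(\eps)$. Its middle edge has length $\eps^2$, and $|y_\xi-a|\le\eps$ there. So the polynomials $\Gamma_\xi$ are uniformly bounded. Moreover $\Gamma_{v_{F'}}-\Gamma_{v_F}$ is within $O(\eps)$ of some $Q\in\cH_{k-1}(a)$ with $\|Q\|_a\le c\|F'-F\|_a$. These estimates are uniform in $\Lambda$ and $P$.

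Consequently every limit point, as $\eps\to0$, of the maps $F\mapsto c^{-1}\Gamma_{v_F}$ is a $k$-motion. By Lemma \ref{Lem.Linkage}, for small $\eps$ there is $\rho\in\cH_{t-k}$ with $|\rho|\le b$ and $\|\Gamma_{v_F}-\rho(\nabla)F\|_0<\eta$ on $V_0$. After rescaling this is (b). Finally, since $k\ge2$, under the assumption of (c) and for small $\eps$ we have
\[
|\bar P(\xi)|\le|P(v_0)(\pi\xi)|+\Lambda\eps^{k-1}|\Gamma_\xi(y_\xi)|\le2D+\Lambda\le M\Lambda.\qedhere
\]
\end{proof}

\noindent\textbf{The inductive step.} Let $S$ be the set of nonempty finite sums of elements of $K$, and fix $j\in\N\setminus S$. Put
\[
T=\{\,j-s:\ s\in S\cup\{0\},\ s<j\,\}.
\]
These are the orders which downhill induction controls once $\nabla^jf$ is controlled. Since $j\notin S$,
\begin{equation}\label{e.T1}
t\in T,\ k\in K\quad\Longrightarrow\quad t-k\in T\ \text{ or }\ t<k.
\end{equation}
For the same reason no multiple of $k_-$ belongs to $T$. So division by $k_-$ writes each $t\in T$ as
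\begin{equation}\label{e.T2}
t=d+r,\qquad d\ge0,\quad d\notin T,\quad1\le r\le k_--1.
\end{equation}

We impose the bounds $|\nabla^tf|\le\Phi$, $t\in T$, in increasing order of $t$. To do so we concentrate $\nabla^tf$ in junctions. This creates new $k$-fields, which near a junction at $p$ look like $\rho_p(\nabla)f$. If $\rho_p$ does not depend on $p$, they are harmless by \eqref{e.T1}. If it does, they can be as large as $f$ itself, as the function $g$ in \eqref{e.Euler} shows. We therefore couple the junctions so as to force $\rho_p$ to be almost constant.

\begin{proposition}\label{Prop.Step}
For each $t\in T$ there is $C_*=C_*(t,K)$ with the following property. Suppose $(X,\Phi,f)$ is a $C$-stiff rooted network with $|\nabla^if|\le\Phi$ for all $i\in T$, $i<t$. Then there is a $(2C+C_*)$-stiff rooted network $(\tilde X,\tilde\Phi,\tilde f)$ with
\begin{equation}\label{e.step}
|\nabla^i\tilde f|\le\tilde\Phi\quad\text{for }i\in T,\ i\le t,\qquad\max\frac{|\tilde f|}{\tilde\Phi}\ge\frac14\max\frac{|f|}{\Phi}.
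\end{equation}
\end{proposition}

\begin{proof}
Let $b$ be as in Lemma \ref{Lem.Junction}, and $d,r$ as in \eqref{e.T2}.

\emph{Step 1: cutting the edges.} Let $F(\xi)\in\cP_{t-1}$ be the Taylor polynomial of $f$ at $\pi\xi$. Then $F$ is continuous on $X$, $F(o)=0$ and $\dot F(\xi)\in\cH_{t-1}(\pi\xi)$. Parametrise each edge by arclength $s\in[0,l]$ and divide it into $N$ equal intervals. Choose an interior point $s_a$ in each interval, in such a way that the points $p_a=\pi(s_a)$ from all edges are distinct. Put
\[
H_a=\frac lN\dot F(s_a)\in\cH_{t-1}(p_a),\qquad F_N(s)=F(0)+\sum_{s_a<s}H_a,
\]
and discard the indices with $H_a=0$. As $N\to\infty$ we have $F_N\to F$ uniformly, and in particular $E=F(l)-F_N(l)\to0$.

Cut the edge at each $s_a$, creating a vertex $u_a$ on the left and a vertex $u_a'$ on the right. Give each piece the weight $2\Phi$ and the function
\[
\tilde f=F_N+\chi(s/l)E,
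\]
where $F_N$ is the polynomial belonging to that piece and $s$ is extended to an affine function on $\R^2$. The germ at an old vertex $v$ is $F(v)$. If $g_a$ is the function of the piece ending at $u_a$, the germ at $u_a'$ is $g_a+H_a$. Uniformly on the pieces, $\nabla^i\tilde f\to\nabla^if$ for $i<t$ and $\nabla^t\tilde f\to0$. So \eqref{e.step} holds on the cut network when $N$ is large.

We claim that the following also holds when $N$ is large. Let $k\in K$ and let $P$ be a $k$-field on the cut network with $P(o)=0$. Suppose that for some $\rho\in\cH_{t-k}$ with $|\rho|\le b$,
\begin{equation}\label{e.jumps}
\sum_a\|P(u_a')-P(u_a)-\rho(\nabla)H_a\|_{p_a}\le\frac1N.
\end{equation}
Then
\begin{equation}\label{e.old}
|\bar P|\le(2C+b+1)\Phi.
\end{equation}

Otherwise there are counterexamples $(P_N,\rho_N)$ with $N\to\infty$, with a fixed $k$, and with $\rho_N\to\rho$. On each old edge, $Q_N=P_N-\rho_N(\nabla)F_N$ has derivative $\dot P_N$ between the cuts and jumps of total size $O(1/N)$. Its values at an old vertex, taken from different edges, differ by $o(1)$, and they tend to $0$ at the root. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly to a Lipschitz map $Q$ on $X$ with $Q(o)=0$. The conditions on $\dot P_N$ are closed and convex, so they pass to weak limits. Hence $Q/2$ is a $k$-field on the original network, and $|\bar Q|\le2C\Phi$. Now $\bar P_N\to\bar Q+\rho(\nabla)f$ uniformly. By \eqref{e.T1}, either $\rho=0$ or
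\[
|\rho(\nabla)f|\le b\,|\nabla^{t-k}f|\le b\,\Phi.
\]
Thus \eqref{e.old} holds for large $N$ in the subsequence, a contradiction. We now fix $N$.

\emph{Step 2: choice of coupling points.} Let $Z=\{p_a\}$ and choose $\theta>0$ with $\theta\sum_a\|H_a\|_{p_a}\le1/(2N)$. Take $\Pi$ and $\eta$ from Lemma \ref{Lem.Pencil}(b), with our $r$ and $b$ and with $h_0=1/k_+$, so that they work for all $m=t-k$ with $k\in K$, $k<t$. Let
\[
W=Z\cup\{p+ih:\ (p,h)\in\Pi,\ 0\le i\le k_+\}.
\]
To each $p\in W$ we assign a vertex $w_p$ over $p$ and a function $g_p$ representing its germ. For $p=p_a$ these are $u_a$ and $g_a$. For other $p$ we add a tether ending over $p$, let $w_p$ be its end, and put $g_p=0$. (If such a $p$ is the origin, take $w_p=o$.)

Since $X$ is connected, there is a constant $D$ with the following property. If $k\in K$ and $P$ is a $k$-field on the network built so far, with $P(o)=0$ and
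\begin{equation}\label{e.crude}
\|P(u_a')-P(u_a)\|_{p_a}\le b\|H_a\|_{p_a}+1\qquad\text{for all }a,
\end{equation}
then $\|P(w_p)\|_p\le D$ for all $p\in W$. Choose $\eta'\in(0,1)$ with
\begin{equation}\label{e.eta}
2^{k_+}\eta'\le\frac\eta2,\qquad3|Z|\eta'\le\frac1{2N}.
\end{equation}
All junctions below are taken with the parameters $\eta'$ and $D$, and with scales less than $1$.

\emph{Step 3: the coupling.} Let $\eps$ be small and put $\Lambda=\eps^{1-k_-}$. By \eqref{e.T2},
\begin{equation}\label{e.Lambda}
\Lambda\eps^{k-1}\le1\quad(k\in K),\qquad\Lambda\eps^{r-1}\to\infty\quad(\eps\to0).
\end{equation}
We attach three kinds of parts.

\emph{Main junctions.} At each $p\in W$ attach a junction with $g=g_p$, scale $\eps$ and amplitude $\Lambda$, identifying $v_0$ with $w_p$. Its set $V_0$ consists of the polynomials $(\omega_h\cdot y)^d$ for all $h$ occurring in $\Pi$ and, if $p=p_a$, also of $\hat H_a(y)=H_a(p_a+y)$. Call the corresponding vertices $v_{p,h}$ and $u_a''$. Their germs are
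\[
g_p+\Lambda\eps^{r-1}\big(\omega_h\cdot(x-p)\big)^d\qquad\text{and}\qquad g_a+\Lambda H_a.
\]

\emph{Shafts.} For each $(p,h)\in\Pi$ join the vertices $v_{p+ih,h}$, $0\le i\le k_+$, in succession by edges. We call this straight path a shaft. Put $\ell(x)=\omega_h\cdot(x-p)$. On the edge from $p+ih$ to $p+(i+1)h$ use the function
\[
\Lambda\eps^{r-1}\ell^d+(1-\chi(\sigma))\,g_{p+ih}+\chi(\sigma)\,g_{p+(i+1)h},
\]
where $\sigma$ is an affine function increasing from $0$ to $1$ along the edge. Give all shafts a weight $M_1\ge D+1$, independent of $\eps$, which bounds the derivatives of order at most $t$ of the sum of the last two terms. On the line $\ell=0$ we have $\nabla^i\ell^d=0$ unless $i=d$. Since $d\notin T$, the derivative bounds in \eqref{e.step} hold on the shafts.

Using \eqref{e.Lambda}, fix $\eps$ so small that Lemma \ref{Lem.Junction} applies to all main junctions and
\begin{equation}\label{e.eps}
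2^{k_+}(D+M_1)\le\frac\eta2\,\Lambda\eps^{r-1}.
\end{equation}
This also fixes $\Lambda>1$.

\emph{Auxiliary junctions.} At each $p_a$ attach a second junction, with $g=g_a$, with $V_0=\{\hat H_a,\Lambda\hat H_a\}$, with amplitude $1$, and with a sufficiently small scale of its own. Its three distinguished vertices have germs $g_a$, $g_a+H_a$ and $g_a+\Lambda H_a$. Identify them with $u_a$, $u_a'$ and $u_a''$.

The result is a rooted network $\tilde X$. By Lemma \ref{Lem.Junction}(a) it satisfies \eqref{e.step}.

\emph{Step 4: stiffness on the new edges.} Let $k\in K$ and let $P$ be a $k$-field on $\tilde X$. Let $\rho_p$ and $\rho_a'$ be the polynomials given by Lemma \ref{Lem.Junction}(b) for the main and auxiliary junctions. In the norm $\|\cdot\|_{p_a}$ we have
\begin{equation}\label{e.three}
\begin{aligned}
\|P(u_a')-P(u_a)-\rho_a'(\nabla)H_a\|&\le\eta',\\
\|P(u_a'')-P(u_a)-\Lambda\rho_a'(\nabla)H_a\|&\le\eta',\\
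\|P(u_a'')-P(u_a)-\Lambda\rho_{p_a}(\nabla)H_a\|&\le\eta'\Lambda.
\end{aligned}
\end{equation}
The first line implies \eqref{e.crude}. Hence $\|P(w_p)\|_p\le D$ on $W$, and Lemma \ref{Lem.Junction}(c) gives $|\bar P|\le\tilde\Phi$ on all junctions. The tethers are covered by \eqref{e.tether}.

Consider the shaft of $(p,h)\in\Pi$. As $d>t-k$, the polynomials $\rho_{p+ih}(\nabla)\ell^d$ vanish on it. So Lemma \ref{Lem.Junction}(b) with $\alpha=0$ and \eqref{e.Lambda} give $|\phi_0|\le D+1\le M_1$ at its $k_++1$ vertices. These are equally spaced on a segment of length at most $1$, and $|\phi_0^{(k)}|\le2^kM_1$ by \eqref{e.ode}. Lagrange interpolation at $k$ of them gives $|\bar P|\le C_KM_1$ on the whole shaft.

\emph{Step 5: stiffness on the old edges.} By \eqref{e.three},
\begin{equation}\label{e.local}
\|P(u_a')-P(u_a)-\rho_{p_a}(\nabla)H_a\|_{p_a}\le3\eta'.
\end{equation}
We claim that $|\rho_z-\rho_{z'}|<\theta$ for $z,z'\in Z$. If $k>t$ all $\rho_p$ vanish, and $k=t$ is excluded by \eqref{e.T1}. So let $k<t$.

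On the shaft of $(p,h)\in\Pi$ consider $\phi_{k-r}$, with $\omega=\omega_h$. Since $(t-k)+(k-r)=d$, we have $\partial_\omega^{k-r}\rho(\nabla)\ell^d=d!\,\rho(\omega)$ for $\rho\in\cH_{t-k}$. Thus at the vertex over $p+ih$, Lemma \ref{Lem.Junction}(b) gives
\[
\big|\phi_{k-r}-\Lambda\eps^{r-1}d!\,\rho_{p+ih}(\omega_h)\big|\le2^{k-r}\big(D+\eta'\Lambda\eps^{r-1}\big).
\]
By \eqref{e.ode}, the $r$-th difference of $\phi_{k-r}$ over the first $r+1$ vertices has modulus at most $2^kM_1$. Using \eqref{e.eta} and \eqref{e.eps}, we obtain
\[
|\Delta_{p,h}\rho|\le2^k\eta'+\frac{2^k(D+M_1)}{\Lambda\eps^{r-1}}\le\eta.
\]
The claim follows from Lemma \ref{Lem.Pencil}(b), on putting $\rho_p=0$ outside $W$.

By the claim, \eqref{e.local}, \eqref{e.eta} and the choice of $\theta$, condition \eqref{e.jumps} holds with $\rho=\rho_z$ for any $z\in Z$. (It is trivial if $Z$ is empty.) Hence \eqref{e.old} holds on the old edges. So $\tilde X$ is $(2C+C_*)$-stiff with $C_*=b+1+C_K$.
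\end{proof}

\section{Measures with Prescribed Orders}

\begin{proposition}\label{Prop.H}
Let $n\ge3$, let $K\subset\{2,3,\dots\}$ be finite and nonempty, and suppose $j\in\N$ is not a sum of elements of $K$. Then $(H_{K,j})$ holds in $\R^n$.
\end{proposition}

\begin{proof}
Start with a single edge from the root to a vertex over $(1,0)$, with $\Phi=1$ and $f=4^{j+1}A\,\chi(x_1)$. By \eqref{e.ode} this network is $C_K$-stiff. Apply Proposition \ref{Prop.Step} for each $t\in T$ in increasing order. There are at most $j$ steps, the last being $t=j$. We obtain a $C$-stiff network with
\begin{equation}\label{e.final}
|\nabla^jf|\le\Phi,\qquad\max|f|/\Phi\ge4A,
\end{equation}
where $C$ depends only on $j$ and $K$.

Translate this network so that its image lies outside $B_{R+2}$, and join its root $o'$ by a tether to a new root over the origin. If $P$ is a field on the enlarged network, then $P-P(o')$ is a field on the translated part vanishing at $o'$, and $P(o')=O(\gamma)$. For small $\gamma$ the enlarged network is therefore $C'$-stiff, with $C'=\max(C+1,C_K)$.

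Subdivide the edges so that the graph is simple, and regard $\R^2\subset\R^3\subset\R^n$. Keep the root at the origin, and move the other vertices by at most $\delta$ into general position in $\R^3$. The edges become segments which meet only at common vertices. They keep their weights. Let $\iota_\delta:X\to\R^n$ be the resulting embedding, affine on each edge.

We claim that \eqref{e.H1} holds with the constant $2C'+1$ when $\delta$ is small. Otherwise there are $k\in K$, a sequence $\delta\to0$ and $k$-flat functions $G_\delta$ with $\|\nabla^kG_\delta\|_\Phi\le1$ and $\|G_\delta\|_\Phi>2C'+1$. Let $P_\delta(\xi)$ be the Taylor polynomial of $G_\delta$ of degree $k-1$, in $n$ variables, at $\iota_\delta\xi$. It vanishes at the root. Its derivative $\dot P_\delta(\xi)$ is homogeneous of degree $k-1$ in $x-\iota_\delta\xi$, and
\[
|\nabla^\alpha\dot P_\delta|=|\dot\iota_\delta\cdot\nabla\nabla^\alpha G_\delta|\le2\Phi\qquad\text{for $|\alpha|=k-1$ and small }\delta.
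\]
A subsequence of $P_\delta$ converges uniformly, and its derivatives converge weakly. The restriction of the limit to $\R^2$ is twice a $k$-field. So $\limsup\|G_\delta\|_\Phi\le2C'$ along this subsequence, a contradiction.

Finally, regard each $f_e$ as a function on $\R^n$ depending only on $x_1,x_2$. For small $\delta$ the functions of adjacent segments agree near their common vertex. Hence there is $f\in C_0^\infty(\R^n)$, supported as close to the segments as we wish, which equals $f_e$ near each $\iota_\delta(e)$. Since $f_e=0$ on the new tether, we can take $f=0$ on $B_R$. By \eqref{e.final} and continuity, $f/2$ satisfies \eqref{e.H2} for small $\delta$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{Thm.Main}]
Necessity is Theorem \ref{Thm.Up}(i), and the cases $S=\emptyset$ and $S=\N$ have been dealt with. Any other $S$ with $S+S\subset S$ has $\min S\ge2$. It is generated by the finite set $K$ consisting of its least elements in the residue classes modulo $\min S$ which it meets. By Proposition \ref{Prop.H}, condition $(H_{K,j})$ holds for every $j\in J=\N\setminus S$. Proposition \ref{Prop.Measure} gives a measure with $K\subset\cS_q(\mu)\subset S$, and Theorem \ref{Thm.Up}(i) yields $\cS_q(\mu)=S$.
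\end{proof}

\begin{remark}
For $S\neq\emptyset,\N$, the measure just constructed satisfies the inequalities of orders $k\in S$ for all smooth functions, and violates the others already on $C_0^\infty$. Its tails can be made as light as we please. Indeed, for any continuous $\psi$, taking the numbers $\eps_m$ in Proposition \ref{Prop.Measure} small enough gives $U\ge\psi-\mathrm{const}$. So for $n\ge3$ no rate of decay of the density can replace compact support in Theorem \ref{Thm.Up}(iii).
\end{remark}

\begin{remark}
The measure depends on $q$, and we do not claim that one measure serves for all exponents. The graphs we use need not be planar, and we do not know which sets $\cS_q(\mu)$ occur for $n=2$.
\end{remark}

\end{document}
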